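# Attacking Byzantine Robust Aggregation Through Its Own Filter

Claude

*Autonomous unpublished manuscript*

## Abstract

The robust aggregator FILTERING down-weights outliers until the largest variance of its input is at most $k$ times the benign variance $\sigma^2$. The HiDRA attack of Choudhary, Kolluri and Saxena stays below this threshold, and owes its large bias to implementations that split vectors into chunks. We ask how much an attacker can gain against the ideal algorithm, with no chunking and exact arithmetic.

We give an attack, PURGE, that triggers the filter on purpose. Suppose the $n$ benign vectors are close to a regular simplex, as spherical Gaussian samples are when the dimension is a large multiple of $n$. For large $n$, a full-knowledge attacker controlling a fraction $\epsilon>\epsilon_+(k)$ makes FILTERING discard every benign vector and return one corrupted vector, arbitrarily far away. Conversely, for $\epsilon\le\epsilon_-(k)$ the bias is below $2\sqrt k\,\sigma$ on every input. These bounds place the breakdown point in $[0.332,0.363]$ for the implemented threshold $k=\sqrt{20}$. They show that it is $\frac12-\Theta(1/k)$ for large $k$, and they match asymptotically as $k\to1$. For $k\ge4$ and $\epsilon\le\frac12(1-k^{-1/2})$, we show that the worst-case bias is exactly $(1+\sqrt k)\sqrt{\epsilon/(1-\epsilon)}\,\sigma$.

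## 1. Introduction

A federated learning server averages $n$ vectors in $\mathbb R^d$, of which a fraction $\epsilon<\frac12$ may come from an attacker. A *strong* robust aggregator keeps the resulting bias within a dimension-independent multiple of $\sigma$, the largest standard deviation of the benign vectors. The standard example is FILTERING [2, 3]. It repeatedly lowers the weights of vectors that lie far out along the direction of maximum variance, and stops when that variance is at most $k\sigma^2$. The thresholds considered in [1], following [2, 5], range from $k=\sqrt{20}$ to $k=9$.

Choudhary, Kolluri and Saxena [1] attack this defense by placing corruptions just inside the threshold. Their attack, HiDRA, gains $\Theta(\sqrt\epsilon)\,\sigma$ in each chunk of coordinates, and they conclude that it is near-optimal on a single chunk. Two questions remain. Can an attacker do better by provoking the filter? And since HiDRA's magnitude scales with $\sqrt{k-1}$, how far can the defender safely lower $k$?

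Existing analyses do not answer these questions. They treat either small $\epsilon$, or thresholds that grow as $\epsilon\to\frac12$. The threshold in [3], for example, is of order $(1-2\epsilon)^{-2}$.

**Our work.** We show that every fixed threshold fails completely at some corruption fraction strictly below $\frac12$. Our attack spends corrupted vectors to make the filter delete benign ones. Once few vectors remain, benign variance alone exceeds the threshold, and the filter deletes the rest. One corrupted vector survives and becomes the output. We also prove that no attack achieves this with much less corruption (Table 1).

**Table 1.** Unchunked FILTERING with threshold $k\sigma^2$.

| $k$ | Bias below $2\sqrt k\,\sigma$ (Theorem 2) | Unbounded bias (Theorem 1) |
|---|---|---|
| $2$ | $\epsilon\le0.140$ | $\epsilon\ge0.154$ |
| $2.5$ | $\epsilon\le0.203$ | $\epsilon\ge0.227$ |
| $3$ | $\epsilon\le0.251$ | $\epsilon\ge0.279$ |
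| $\sqrt{20}$ | $\epsilon\le0.332$ | $\epsilon\ge0.363$ |
| $9$ | $\epsilon\le0.416$ | $\epsilon\ge0.439$ |

**Consequences for HiDRA.** The main experiments in [1] use $\epsilon=0.2$ and $k=\sqrt{20}$, where their analysis gives a bias of about $0.91\sigma$ per chunk. The true worst case is about $1.56\sigma$. At this $\epsilon$, the defender may lower $k$ to $2.5$ and keep the bias bounded. Lowering it to $2.29$ makes the bias unbounded.

**Our contribution.** To our knowledge, this is the first attack with unbounded bias against ideal FILTERING whose threshold exceeds the true benign variance. It shows that a threshold of order $(1-2\epsilon)^{-1}$ is necessary. We prove that this order is also sufficient, and that with it FILTERING attains the optimal error rate for every $\epsilon<\frac12$.

## 2. Background & Problem Setup

### 2.1 The Problem

The benign vectors $X=\{x_1,\dots,x_n\}\subset\mathbb R^d$ have mean $\hat\mu$ and covariance $\Sigma$, with $\sigma^2=\|\Sigma\|_2>0$. The attacker replaces the vectors indexed by a set $B$ with $|B|\le\epsilon n$, producing $Y=\{y_1,\dots,y_n\}$. We write $G=[n]\setminus B$. The *bias* is the distance from the output to $\hat\mu$.

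**Threat model.** We use the full-knowledge setting of [1]. The attacker sees $X$, and the defender knows $\sigma$ exactly.

### 2.2 The Aggregator

For weights $w_i\ge0$, let
$$W=\frac1n\sum_i w_i,\qquad \mu_w=\frac{\sum_i w_iy_i}{\sum_i w_i},\qquad S_w=\frac1n\sum_i w_i(y_i-\mu_w)(y_i-\mu_w)^T .$$
The weighted covariance is $S_w/W$.

> **Algorithm 1: FILTERING with threshold $k>1$**
> 1. Set every $w_i=1$.
> 2. While $\|S_w\|_2>k\sigma^2W$:
>    - take a top unit eigenvector $v$ of $S_w$;
>    - give each $i$ with $w_i>0$ the score $\tau_i=\langle y_i-\mu_w,v\rangle^2$;
>    - replace each such $w_i$ by $w_i(1-\tau_i/\tau_{\max})$.
> 3. Return $\mu_w$.

This is the usual weighted form of Algorithms 1 and 2 of [1]. Multiplying all weights by a constant does not affect it. The version in [1] also caps the loop at $2\epsilon n$ iterations. That cap does not affect Theorems 1 and 3. Theorem 2 concerns the uncapped loop.

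The *breakdown point* $\epsilon^*(k)$ is the supremum of those $\epsilon$ for which bias divided by $\sigma$ is bounded over all $n,d,X,Y$. In all proofs we rescale so that $\sigma=1$.

## 3. The PURGE Attack

### 3.1 Warm up: Three Dimensions

Take $n=100$, $k=\sqrt{20}$ and $41$ corruptions. Let $M\ge40$, and let $\theta<1$ be sufficiently close to $1$.

| Vectors | Position |
|---|---|
| 39 benign | $(-5,0,0)$ |
| 10 + 10 benign | $(0,\pm4,0)$ |
| 39 corrupted | $(5,0,0)$ |
| 1 corrupted (the decoy) | $(0,0,-M)$ |
| 1 corrupted (the survivor) | $(0,0,\theta M)$ |

Let the 41 replaced vectors lie at the mean of the other 59. Then $\sigma^2\approx3.305$ and the threshold is about $14.78$. The weighted covariance stays diagonal, and the filter runs three times.

1. The third axis has the largest variance. The decoy is deleted, and the survivor keeps a positive weight that tends to $0$ as $\theta\to1$. All other weights remain equal to one another.
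2. The first axis has variance about $19.9$. All 78 vectors on it have the maximum score and are deleted.
3. The second axis now has variance about $16$. The last 20 benign vectors are deleted.

The output is $(0,0,\theta M)$, where $M$ is as large as the attacker likes.

### 3.2 The Attack in High Dimensions

The warm-up chose the benign vectors, which a real attacker cannot do. In high dimensions this is unnecessary, because every pattern of scores already occurs along some direction.

Call $X$ **$\gamma$-flat** if, for all $a\in\mathbb R^n$ with $\sum_i a_i=0$,
$$(1-\gamma)\,n\sigma^2\|a\|^2\le\Big\|\sum_i a_ix_i\Big\|^2\le n\sigma^2\|a\|^2 .$$
The upper bound always holds. The singular values of a $d\times(n-1)$ standard Gaussian matrix lie in $[\sqrt d-2\sqrt n,\sqrt d+2\sqrt n]$ with probability at least $1-2e^{-n/2}$ [11]. Hence i.i.d. spherical Gaussian vectors, with any mean, are $\gamma$-flat with this probability when $d\ge64n/\gamma^2$.

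Define
$$\epsilon_+(k)=\begin{cases}1-\dfrac{1+\ln k}{k},&1<k\le2,\\[2mm] \dfrac{1-\delta_k}{2},&k>2,\end{cases}$$
where $\delta_k$ is the positive root of $e^\delta+(k-2)\delta=2$.

**Theorem 1.** *Fix $k>1$ and $\epsilon_+(k)<\epsilon<\frac12$. There are $\gamma,C,n_0>0$, depending only on $k$ and $\epsilon$, with the following property. Let $n\ge n_0$, let $X$ be $\gamma$-flat, let $B$ be any set of $\lfloor\epsilon n\rfloor$ indices, and let $y^\star\in\mathbb R^d$ be any target. The vectors in $B$ can be replaced so that FILTERING stops within $C$ iterations, with all its weight on one corrupted vector, and*
$$\|\mathrm{output}-y^\star\|\le C\Big(\sigma+\frac{\|y^\star-\hat\mu\|}{\sqrt n}\Big).$$
*In particular, the bias on each such $X$ is unbounded.*

**Schedules.** The attack first decides which vectors are deleted in which iteration. A *schedule with margin* $\eta\in(0,1)$ consists of

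- a set $U$ with $G\subseteq U\subseteq[n]$ and $|U|\le(1-\eta)n$, and
- zero-sum vectors $z_1,\dots,z_T\in\{0,\pm1\}^U$ whose supports partition $U$,

subject to the following conditions. Let $H\subseteq\mathbb R^U$ be the space of zero-sum vectors supported on $G$, and let $\zeta_t$ be the orthogonal projection of $z_t$ onto $H$. The $\zeta_t$ must be nonzero and pairwise orthogonal. The numbers
$$\lambda_t=\frac{\|z_t\|^2}{\|\zeta_t\|^2},\qquad W_t=\frac1n\sum_{j\ge t}\|z_j\|^2$$
must satisfy
$$1/\eta\ge\lambda_1>\dots>\lambda_T,\qquad \lambda_t\ge(1+\eta)\max\{1,kW_t\}.\tag{1}$$
Round $t$ will delete the support of $z_t$. Here $W_t$ is the fraction of vectors scheduled for round $t$ or later, and $\lambda_t$ is the factor by which the corruptions amplify the benign variance in that round.

> **Algorithm 2: PURGE** (with $\sigma=1$ and $p=y^\star-\hat\mu$)
> 1. Take the schedule of Lemma 1.1. Place the vectors of $U\setminus G$ by Lemma 1.2, which also gives $\bar y$, the $v_t$ and the $r_i$.
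> 2. Let $p'=p-\sum_t\langle p,v_t\rangle v_t$. Choose a unit vector $e$ orthogonal to $p'$, all $v_t$ and all $r_i$. Define $M>0$ by $\eta M^2/2=k+1/\eta+2\|p\|^2/n$.
> 3. Choose a *survivor* $s\notin U$. Call the other indices outside $U$ *decoys*.
> 4. Define $z_0\in\mathbb R^n$ to be $\pm1$ on the decoys, split as evenly as possible, $\theta\in(0,1)$ on $s$, and $-a_0$ on $U$. Choose $a_0$ so that the entries sum to zero. Fix a decoy $s'$ with value $-1$.
> 5. For $i\notin U$, set $y_i=\bar y+M(z_{0,i}+a_0)e+o_i$. Here $o_s=p'$, $o_{s'}=\theta p'$, and the other $o_i$ are zero.

*Proof of Theorem 1.* We use the three lemmas stated below, whose proofs are in Appendix A. Take $T$ and $\eta$ from Lemma 1.1, and choose $\gamma>0$ so small that
$$(1-\gamma)(1+\eta)>1+\gamma T/\eta.\tag{2}$$
Flatness forces $d\ge n-1$. The vectors that $e$ must avoid span at most $|G|+T$ dimensions, so $e$ exists for large $n$.

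By Lemma 1.3, FILTERING returns $y_s=\bar y+p'+M(\theta+a_0)e$ after $T+1$ iterations. Since $|a_0|\le2/|U|$, its distance from $y^\star$ is at most
$$\|\bar y-\hat\mu\|+\|p-p'\|+2M.$$
If $w$ is the indicator of $U$, Lemma 1.2 with (1) and (2) gives $\|S_w\|_2=\Lambda_1\le1/\eta$. So the first term is at most $1+\sqrt{2/\eta}$, by Lemma 2.3 in Section 4. The second is $O(\|p\|/\sqrt n)$ by Lemma 1.2(c). The third is $O(1+\|p\|/\sqrt n)$. Finally, taking $n_0\ge4C^2$ and $\|p\|\to\infty$ makes the bias unbounded. ∎

**Lemma 1.1.** *If $\epsilon_+(k)<\epsilon<\frac12$, there are $T$ and $\eta$ such that, for all large $n$ and $|B|=\lfloor\epsilon n\rfloor$, a schedule with $T$ rounds and margin $\eta$ exists.*

**Lemma 1.2.** *Let $X$ be $\gamma$-flat, let $p\in\mathbb R^d$, and let $n$ be large. After permuting the schedule's entries within $G$, we can choose the $y_i$ for $i\in U\setminus G$ and orthonormal $v_1,\dots,v_T$ so that*
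$$y_i=\bar y+\sum_t c_tz_{t,i}v_t+r_i\qquad(i\in U),$$
*where $\bar y$ is the mean over $U$ and:*

*(a) $\Lambda_t:=c_t^2\|z_t\|^2/n$ equals $(1-\gamma)\lambda_t$;*

*(b) $r_i\perp v_t$ and $\sum_i z_{t,i}r_i=0$ for all $t$, and $\|\frac1n\sum_i r_ir_i^T\|_2\le1+\gamma T/\eta$;*

*(c) $\sum_t\langle p,v_t\rangle^2\le T\|p\|^2/(|G|-1)$;*

*(d) the $v_t$ and $r_i$ together span at most $|G|-1+T$ dimensions.*

**Lemma 1.3.** *Assume (2), and let $\theta$ be sufficiently close to $1$. On the output of Algorithm 2, FILTERING deletes the decoys, then deletes the supports of $z_1,\dots,z_T$ in order, and returns $y_s$.*

### 3.3 Does Randomizing the Filter Help?

Randomized defenses are proposed in [1] as future work. Randomizing the removal step alone does not stop the attack.

**Corollary 1.** *Replace the weight update in Algorithm 1 by any rule that always deletes the vectors of maximum score and leaves vectors of score zero unchanged. Under the hypotheses of Theorem 1, the attacker can force bias $\Omega(\sqrt n)\,\sigma$ with probability one.*

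This covers the randomized filter that deletes vector $i$ with probability $\tau_i/\tau_{\max}$ [7]. For Gaussian data with $d$ a large constant multiple of $n$, the bias is $\Omega(\sqrt d)\,\sigma$ without any chunking. The proof is in Appendix A.

## 4. Theoretical Optimality Analysis

### 4.1 How Much Corruption Is Necessary?

Define $\epsilon_-(k)=\Phi(k)/k$, where
$$\Phi(x)=\begin{cases}\dfrac{e^{-1/x}}{x}\displaystyle\int_1^x(y-1)e^{1/y}\,dy,&1\le x\le3,\\[3mm] \dfrac x2-\dfrac34,&x>3.\end{cases}$$
Let $g=\frac1n\sum_{i\in G}w_i$ and $b=\frac1n\sum_{i\in B}w_i$, so that $W=g+b$.

**Theorem 2.** *If $k>1$ and $\epsilon\le\epsilon_-(k)$, then FILTERING has bias less than $2\sqrt k\,\sigma$ on every input.*

*Proof.* We use Lemmas 2.1–2.3 below, which are proved in Appendix A. Put $x=kW$. We claim that $x\ge1$ and $kb\le\Phi(x)$ throughout the run. Both hold initially. Whenever they hold, the bound $\Phi(x)\le(x-1)/2$ gives $kg\ge1$ and $b<g$.

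Suppose an iteration leads to new values $x'<x$ and $b'$. Lemma 2.1 gives
$$0\le kb'<kb-\Big(1-\frac{kb}x\Big)\Big(1-\frac1x\Big)(x-x')\le\Phi(x)-\rho(x)(x-x').$$
By Lemma 2.2, this forces $x'\ge1$ and $kb'\le\Phi(x')$, which proves the claim.

Every iteration sets a positive weight to zero, so the loop ends. By Lemma 2.3, the bias is at most $\sqrt{k-1}+\sqrt k$. ∎

**Lemma 2.1.** *If $g>0$ and an iteration lowers $W$ by $\Delta$, then it lowers $b$ by more than $\frac gW\big(1-\frac1{kW}\big)\Delta$.*

**Lemma 2.2.** *For $x\ge1$, let $\rho(x)=(1-\Phi(x)/x)(1-1/x)$. Then $0\le\Phi(x)\le(x-1)/2$, and $\Phi'=\rho$ on $[1,3]$. For $x'<x$, the quantity $\Phi(x)-\rho(x)(x-x')$ is at most $\Phi(x')$ if $x'\ge1$, and at most $0$ otherwise.*

**Lemma 2.3.** *If $w\in[0,1]^n$, $g>0$ and $\|S_w\|_2\le\kappa W$, then*
$$\|\mu_w-\hat\mu\|\le\sqrt{(1-g)/g}+\sqrt{\kappa b/g}.$$

Theorems 1 and 2 together locate the breakdown point.

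**Corollary 2.** *For all $k>1$, $\epsilon_-(k)\le\epsilon^*(k)\le\epsilon_+(k)$. In particular,*
$$\frac12-\frac3{4k}\le\epsilon^*(k)\le\frac12-\frac1{2k}\quad(k>3),\qquad \epsilon^*(k)=(1+o(1))\frac{(k-1)^2}2\quad(k\to1).$$

*Proof.* Since $e^\delta\le1+2\delta$ on $[0,1]$, we have $\delta_k\ge1/k$. This gives the first estimate.

For the second, let $k\le2$ and $\psi(x)=x-1-\ln x$, so that $\epsilon_+(k)=\psi(k)/k$. From $\Phi'=(1-\Phi/x)\psi'$ we get $\Phi\le\psi$. As $\psi(x)/x$ is increasing, it follows that $\Phi'\ge(1-\epsilon_+(k))\psi'$ on $[1,k]$. Thus $\epsilon_-\ge(1-\epsilon_+)\epsilon_+$, while $\epsilon_+\sim(k-1)^2/2$. ∎

### 4.2 How Far Can HiDRA Be Improved?

Further below the breakdown point, provoking the filter does not increase the worst-case bias.

**Theorem 3.** *Let $0<\epsilon<\frac12$ and $k\ge2/(1-2\epsilon)$.*

*(a) FILTERING stops within $2\epsilon n$ iterations, with bias at most*
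$$\Big(\sqrt{\tfrac{2\epsilon}{1-2\epsilon}}+\sqrt{\tfrac{k\epsilon}{1-\epsilon}}\Big)\sigma.$$

*(b) If also $k\ge(1-2\epsilon)^{-2}$, the bias is at most $(1+\sqrt k)\sqrt{\epsilon/(1-\epsilon)}\,\sigma$. When $\epsilon n$ is an integer, an input that never triggers the filter attains this value.*

*Proof.* Initially $g-b\ge1-2\epsilon$. While this holds,
$$\frac gW\Big(1-\frac1{kW}\Big)\ge\frac gW-\frac1{kW}=\frac12+\frac{g-b-2/k}{2W}\ge\frac12 .$$
By Lemma 2.1, $b$ then falls at least as much as $g$. So $g\ge1-2\epsilon+b$ throughout the run. In particular, at most $2\epsilon n$ weights ever vanish, which bounds the number of iterations. Since $b\le\epsilon$, we also have $b/g\le\epsilon/(1-\epsilon)$. Lemma 2.3 now gives (a).

For (b), Lemma 2.3 and Cauchy–Schwarz bound the squared bias by
$$(1+\sqrt k)\,\frac{1-g+\sqrt k\,b}{g}\le(1+\sqrt k)\Big(\frac{1+\sqrt k\,b}{1-2\epsilon+b}-1\Big).$$
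The right side is nondecreasing in $b$, because $\sqrt k(1-2\epsilon)\ge1$. At $b=\epsilon$ it equals $(1+\sqrt k)^2\epsilon/(1-\epsilon)$.

For equality, take $d=1$ and $a=\sqrt{\epsilon/(1-\epsilon)}$. Put $(1-\epsilon)n$ benign points at $a$ and $\epsilon n$ at $-1/a$, so that $\hat\mu=0$ and $\sigma=1$. Move the second group to $a+\sqrt{k/(\epsilon(1-\epsilon))}$. The variance is now exactly $k$, and the mean is $(1+\sqrt k)a$. ∎

Both conditions on $k$ hold when $k\ge4$ and $\epsilon\le\frac12(1-k^{-1/2})$. This includes every pair $(k,\epsilon)$ tested in [1]. With $k=2/(1-2\epsilon)$, part (a) gives bias at most $(2+\sqrt2)\sqrt{\epsilon/(1-2\epsilon)}\,\sigma$. That is the optimal order for any aggregator [3, 6].

## 5. Related Work

**Poisoning attacks.** HiDRA [1], like the earlier attack of Baruch et al. [10], keeps its corruptions small enough to be accepted. El Mhamdi et al. [9] make weak aggregators such as Krum select a corrupted vector. PURGE also ends with a corrupted vector being selected, but it gets there by controlling the successive eigenvectors of a strong aggregator.

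**Analyses of filtering.** The standard analysis shows that each iteration removes at least as much corrupted weight as benign weight [2, 7]. Zhu, Jiao and Steinhardt [3] and Hopkins, Li and Zhang [4] carry it to every $\epsilon<\frac12$, with parameters that depend on $\epsilon$. Theorem 1 does not contradict them. It shows that the threshold must depend on $\epsilon$.

Theorem 3 uses the same invariant with the estimate of Lemma 2.1. Theorem 2 replaces that invariant with one that allows benign weight to fall faster than corrupted weight. Lemma 2.3 is a standard resilience estimate [3, 12], which we reprove for its constants.

**Error near the breakdown point.** The authors of [3] note that their rate for the filter is not optimal. Chen, Sridharan and Steurer [6] obtained the optimal rate in polynomial time using sum-of-squares. Theorem 3(a) shows that FILTERING already attains it.

**Other strong aggregators.** NO-REGRET [4] caps the weight of each vector, and RandEigen [8] uses a different stopping rule. Our results do not apply to them.

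## 6. Conclusion & Future Work

Against ideal FILTERING, staying below the threshold is exactly optimal in the worst case when corruption is moderate. Above a critical fraction, the attacker can turn the filter against the benign vectors and steer the output almost anywhere. A defender should therefore choose $k$ from $\epsilon$, and $k=2/(1-2\epsilon)$ always suffices.

We have not determined $\epsilon^*(k)$ exactly: a gap of about $0.03$ remains at $k=\sqrt{20}$. PURGE assumes full knowledge, exact arithmetic and flat benign data, and we have not tested it on real gradients. Whether a partial-knowledge attacker can achieve the same is open.

## Appendix A. Complete Proofs

### Proof of Lemma 1.1

We first measure sets of indices as real fractions of $n$, and round at the end. We use two kinds of round.

- A *balanced round* takes benign mass $h$ and corrupted mass $h'$, and splits each evenly between $+1$ and $-1$. Its ratio is $\lambda=(h+h')/h$.
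- An *opening round* puts benign mass $h$ at $-1$ and corrupted mass $h$ at $+1$. Here $\|\zeta\|^2/n=h-h^2/(1-\epsilon)$, so its ratio is $\lambda=2/(1-h/(1-\epsilon))$.

**A sequence of balanced rounds.** Suppose benign mass $g>0$ remains to be scheduled, and that $P>1/k$ satisfies $kg<1+\ln(kP)$. Choose $P>P_1>\dots>P_m=1/k$, and set $P_{m+1}=0$. The sum
$$J=\sum_{j=1}^m\frac{P_j-P_{j+1}}{P_j}$$
is less than $1+\ln(kP)$, and approaches that value as the points fill the interval $[1/k,P]$. We may therefore assume $\alpha:=J/(kg)>1$.

Give the $j$th round total mass $P_j-P_{j+1}$ and ratio $\alpha kP_j$. The benign masses then sum to $J/(\alpha k)=g$, and the total mass is $P_1<P$. The ratios decrease strictly, and the $j$th exceeds $\max\{1,kP_j\}$. All of them are less than
$$kP\cdot\frac{1+\ln(kP)}{kg}.\tag{3}$$

**The case $k\le2$.** Use this sequence with $g=1-\epsilon$ and $P=1$. Its hypothesis is exactly $\epsilon>\epsilon_+(k)$.

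**The case $k>2$.** Put $\delta=1-2\epsilon$ and $h_0=(1-\epsilon)(1-2/k)$. An opening round with $h=h_0$ has ratio $k$. Moreover,
$$k(1-\epsilon-h_0)=1+\delta,\qquad k(1-2h_0)=2-(k-2)\delta>e^\delta,$$
where the inequality is the assumption $\epsilon>\epsilon_+(k)$.

Choose $kP$ slightly above $e^\delta$ and $h$ slightly above $h_0$. Use the opening round, followed by the balanced sequence for $g=1-\epsilon-h$. This is allowed, because $kg<1+\delta<1+\ln(kP)$. The total mass is less than $2h+P<1$. The opening ratio exceeds $k$. The bound (3) is close to $e^\delta<2$, so all later ratios are smaller than the opening ratio.

**Rounding.** In every round after the first, round the benign and corrupted counts down to even integers. Assign all remaining benign indices to the first round. If it is an opening round, use equally many corrupted indices. If it is balanced, round its corrupted count down to an even integer, and add one corrupted index if needed to make the sum zero.

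For $t\ge2$, the restriction of $z_t$ to $G$ has sum zero, so it equals $\zeta_t$. Hence $\langle\zeta_j,\zeta_t\rangle=\langle z_j,\zeta_t\rangle=0$ for $j\ne t$. As $n\to\infty$, the quantities $\lambda_t$, $W_t$ and $|U|/n$ converge to their fractional values. All the inequalities above are strict, so a fixed $\eta>0$ works for all large $n$. ∎

### Proof of Lemma 1.2

Define $A:H\to\mathbb R^d$ by $Aa=n^{-1/2}\sum_{i\in G}a_ix_i$, and let $K=A^TA$. Flatness gives $(1-\gamma)I\preceq K\preceq I$. The vectors $q_t=\zeta_t/\|\zeta_t\|$ are orthonormal.

**The directions.** The vectors $u_t=\sqrt{1-\gamma}\,AK^{-1}q_t$ have Gram matrix $\Gamma_{jt}=(1-\gamma)q_j^TK^{-1}q_t$, so $\Gamma\preceq I$. Since $d\ge n-1\ge|G|+T$, there are vectors $u'_t$ with Gram matrix $I-\Gamma$ that are orthogonal to $p$ and to the range of $A$. The vectors $v_t=u_t+u'_t$ are then orthonormal, and
$$A^Tv_t=\sqrt{1-\gamma}\,q_t,\qquad \langle p,v_t\rangle=\langle f,q_t\rangle,\quad\text{where } f=\sqrt{1-\gamma}\,K^{-1}A^Tp.$$

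We have $\|f\|\le\|p\|$, and $f$ does not depend on the schedule. Under a uniformly random permutation of the schedule's entries within $G$, the expectation of $q_tq_t^T$ is the projection onto $H$ divided by $|G|-1$. Some permutation therefore satisfies (c), and we fix it.

**The residuals.** For $a\in H$, let $Ra=Aa-\sum_t\langle Aa,v_t\rangle v_t$. This map has norm at most $1$, and
$$\|R\zeta_t\|^2=\|A\zeta_t\|^2-(1-\gamma)\|\zeta_t\|^2\le\gamma\|\zeta_t\|^2.$$

Let $\xi_t=z_t-\zeta_t$. These vectors are orthogonal to $H$. They are pairwise orthogonal, because both the $z_t$ and the $\zeta_t$ are. Also $\|\xi_t\|^2=(\lambda_t-1)\|\zeta_t\|^2\ge\eta\|\zeta_t\|^2$.

Extend $R$ to $\mathbb R^U$ by setting $R\xi_t=-R\zeta_t$, and $R=0$ on the orthogonal complement of $H+\mathrm{span}\{\xi_t\}$. That complement contains the all-ones vector. Then $Rz_t=0$, the range of $R$ is orthogonal to every $v_t$, and
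$$\|R\|_2^2\le1+\sum_t\frac{\|R\xi_t\|^2}{\|\xi_t\|^2}\le1+\frac{\gamma T}\eta .$$
Let $r_i$ be $\sqrt n$ times the $i$th column of $R$. This gives (b). It also gives (d), since every $r_i$ lies in the span of the $v_t$ and the range of $A$.

**The positions.** Set $c_t=\sqrt{n(1-\gamma)}/\|\zeta_t\|$, which gives (a). The vectors $y'_i=\sum_tc_tz_{t,i}v_t+r_i$ sum to zero over $U$. For $a\in H$,
$$\sum_i a_iy'_i=\sqrt n\Big(\sum_t\sqrt{1-\gamma}\,\langle a,q_t\rangle v_t+Ra\Big)=\sqrt n\,Aa=\sum_i a_ix_i .$$
So $x_i-y'_i$ is the same vector $\bar y$ for all $i\in G$. Setting $y_i=\bar y+y'_i$ on $U$ therefore leaves every benign vector unchanged. ∎

### Proof of Lemma 1.3

By (1), (2) and Lemma 1.2(a),
$$\Lambda_1>\dots>\Lambda_T>1+\gamma T/\eta,\qquad \Lambda_t>kW_t.\tag{4}$$

**The first iteration.** Put $o_i=y_i-\bar y$ for $i\in U$. Then the formula in step 5 of Algorithm 2 holds for every $i$, and every $o_i$ is orthogonal to $e$. The centered coordinate of $y_i$ along $e$ is $Mz_{0,i}$, and
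$$\sum_i z_{0,i}o_i=-a_0\sum_{i\in U}o_i+\theta p'-\theta p'=0.$$
Thus $e$ is an eigenvector of $S_w$, with eigenvalue $M^2\|z_0\|^2/n\ge\eta M^2/2$. On $e^\perp$, the norm of $S_w$ is at most
$$\Big\|\frac1n\sum_i o_io_i^T\Big\|_2\le\Lambda_1+\frac{2\|p\|^2}n.$$
By the choice of $M$, the direction $e$ is the unique top eigendirection and its eigenvalue exceeds $k$.

The iteration deletes the decoys. After rescaling the weights, each vector of $U$ has weight $1$, and the survivor has weight $\omega=(1-\theta^2)/(1-a_0^2)>0$. As $\theta\to1$ we have $\omega\to0$, while $\|y_s-\bar y\|\le\|p\|+2M$.

**Round $t$.** Suppose the weights are $1$ on the supports of $z_t,\dots,z_T$, $\omega$ on $s$, and $0$ elsewhere. Measure coordinates from $\bar y$. The survivor has coordinate zero along every $v_j$.

For $j<t$, all remaining vectors have coordinate zero along $v_j$, so $S_wv_j=0$. For $j\ge t$, the coordinates $c_jz_{j,i}$ have weighted mean zero, and Lemma 1.2 gives
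$$S_wv_j=\frac{c_j}n\sum_{i\in U}z_{j,i}(y_i-\mu_w)=\Lambda_jv_j.$$
On the orthogonal complement of the $v_j$, bounding $S_w$ by the second moment about $\bar y$ shows that its norm is at most
$$1+\gamma T/\eta+\omega\|y_s-\bar y\|^2/n.$$

The total weight is $W=W_t+\omega/n$. By (4), for $\theta$ close enough to $1$, the direction $v_t$ is the unique top eigendirection and $\Lambda_t>kW$. The scores are $c_t^2$ on the support of $z_t$ and zero elsewhere. So exactly that support is deleted, and no other weight changes.

After round $T$, only $s$ remains. The variance is zero, and the algorithm returns $y_s$. ∎

### Proof of Corollary 1

Place $U$ as in Lemma 1.2, with $p=0$. Outside $U$, choose one or two survivors so that the number of decoys is even. Take orthonormal $e,e'$ orthogonal to all $v_t$ and $r_i$. Put the survivors at $\bar y+c\sqrt n\,e'$, and put half the decoys at each of $\bar y\pm Me$.

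The inequalities $\Lambda_T>1+\gamma T/\eta$ and $\Lambda_t>kW_t$ hold with margins independent of $n$. Choose the constant $c>0$ so that $2c^2$ is below the first margin. Define $M$ by $\eta M^2/2=k+1/\eta+2c^2$.

The survivors add at most $2c^2$ to the second moment and at most $2/n$ to $W$. For large $n$, the calculation in Lemma 1.3 therefore gives the top eigendirections $e,v_1,\dots,v_T$, in this order, each above the threshold. Every score is now either zero or maximal, so all the permitted rules act identically. The output is $\bar y+c\sqrt n\,e'$, and $\|\bar y-\hat\mu\|=O(1)$. ∎

### Proof of Lemma 2.1

Let $z_i=\langle y_i-\mu_w,v\rangle$. Let $\Lambda_G$ and $\Lambda_B$ be the sums of $w_iz_i^2/n$ over $G$ and over $B$. Their total $\Lambda$ exceeds $kW$, and the iteration lowers $b$ by $(\Lambda_B/\Lambda)\Delta$.

Put $m=\frac1n\sum_Gw_iz_i=-\frac1n\sum_Bw_iz_i$. Cauchy–Schwarz gives $m^2\le b\Lambda_B$. Since $w_i\le1$,
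$$\Lambda_G-\frac{m^2}g=\min_c\frac1n\sum_{i\in G}w_i(z_i-c)^2\le\frac1n\sum_{i=1}^n\langle x_i-\hat\mu,v\rangle^2\le1.$$
Hence $\Lambda\le1+(W/g)\Lambda_B$, and
$$\frac{\Lambda_B}\Lambda\ge\frac gW\Big(1-\frac1\Lambda\Big)>\frac gW\Big(1-\frac1{kW}\Big).\qquad∎$$

### Proof of Lemma 2.2

**The value at 3.** We have $(y-1)e^{1/y}=y-\sum_{j\ge1}\frac{j}{(j+1)!}y^{-j}$. For $j\ge4$, use $\int_1^3y^{-j}dy\le\frac13$ and $\sum_{j\ge4}\frac j{(j+1)!}=\frac1{24}$. This gives
$$\int_1^3(y-1)e^{1/y}dy\ge4-\frac{\ln3}2-\frac29-\frac1{18}-\frac1{72}>3.15>\frac94e^{1/3}.$$
So $\Phi(3)>\frac34$, and therefore $\rho(3)<\frac12$.

**The range $1\le x\le3$.** Differentiating $xe^{1/x}\Phi(x)$ gives $\Phi'=\rho$. Put $\beta=\Phi/x$. Since $\Phi>0$ on $(1,3]$, we have $\Phi'<1$, and so $0<\beta<1$ there. Differentiating again,
$$x^2\rho'=(1-\beta)-(x-1)(\rho-\beta).$$
This is positive on $(1,3]$ wherever $\rho\le\frac12$. Indeed, the subtracted term is then at most $\max\{0,1-2\beta\}<1-\beta$.

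If $\rho\ge\frac12$ somewhere in $[1,3]$, then at the largest such point we would have $\rho=\frac12$ and $\rho'>0$, which is impossible. Hence $\Phi$ is convex on $[1,3]$, with $0\le\Phi'<\frac12$ and $\Phi(1)=0$. In particular, $\Phi(x)\le(x-1)/2$.

The quantity in the lemma is the tangent to $\Phi$ at $x$, evaluated at $x'$. By convexity it is at most $\Phi(x')$ for $x'\ge1$. For $x'<1$ it is at most its value at $1$, which is at most $0$.

**The range $x>3$.** The bounds on $\Phi(x)$ are immediate. Here $\rho(x)=\frac12+\frac{x-3}{4x^2}\ge\frac12$, so the quantity is at most $x'/2-3/4$. This equals $\Phi(x')$ for $x'>3$ and is negative for $x'<1$. For $1\le x'\le3$, it is less than $\Phi(3)-(3-x')/2\le\Phi(x')$. ∎

### Proof of Lemma 2.3

Let $\nu$ be the weighted mean over $G$, and let $v$ be any unit vector. Put $a_i=w_i$ on $G$ and $a_i=0$ on $B$. Then $\frac1n\sum_i(a_i-g)^2\le g(1-g)$, so by Cauchy–Schwarz
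$$g\langle\nu-\hat\mu,v\rangle=\frac1n\sum_i(a_i-g)\langle x_i-\hat\mu,v\rangle\le\sqrt{g(1-g)}.$$
Thus $\|\nu-\hat\mu\|\le\sqrt{(1-g)/g}$.

If $b=0$, then $\mu_w=\nu$ and we are done. Otherwise put $m=g\langle\nu-\mu_w,v\rangle$. Applying Cauchy–Schwarz on $G$ and on $B$ separately gives
$$\kappa W\ge v^TS_wv\ge\frac{m^2}g+\frac{m^2}b=\frac{m^2W}{gb}.$$
Hence $\|\nu-\mu_w\|\le\sqrt{\kappa b/g}$, and the triangle inequality completes the proof. ∎
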